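\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Kmm}{\mathbb{K}^{m\times m}}
\newcommand{\M}{\mathcal{M}_{\le r}}
\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\Sq}{\mathcal{S}_q}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sum}{Sum}

\title{Low-rank matrices form a Hadamard space:\\ stable sums and Parareal without singular value gaps}
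\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stability estimates for low-rank integrators suffer from the geometry of the set of matrices of rank at most $r$: its curvature is unbounded and the projection onto it is discontinuous. We prove that this set is a Hadamard space, that is, complete and globally nonpositively curved, for the line element $\norm{dY}^2-(d\norm{Y}_*)^2/(r+1)$. The resulting distance agrees with the Frobenius distance up to the factor $\sqrt{r+1}$, for every matrix size, and no Hadamard metric has a smaller factor. Geodesic midpoints then define a rank-$r$ addition for which sums of arbitrarily many terms have Lipschitz constant $\sqrt{r+1}$. Each midpoint is a problem on $2r\times 2r$ matrices, which we treat as solved exactly.

For equations with a nonexpansive, arbitrarily stiff Sylvester part and a Lipschitz remainder, this gives a fixed-rank Parareal iteration that converges superlinearly for every step size, with no condition on the singular values. On a fixed time interval with $N$ steps, its limit has error $O(r^{-1/2})$. For positive semidefinite problems of Lyapunov or Lindblad type, its nuclear norm error is within a factor $O(\log N)$ of the largest best approximation error of rank $\lceil r/2\rceil$. We also give a gap-free variant of the low-rank Parareal algorithm of Carrel, Gander and Vandereycken for nonlinear dissipative problems, for large steps and under the usual assumption on the modeling error.
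\end{abstract}

\section{Introduction}

We consider the parallel-in-time solution of a large matrix differential equation
\begin{equation}\label{eq:ode}
\dot X(t)=F(X(t)),\qquad X(0)=X_0,\qquad t\in[0,T],
\end{equation}
where $X(t)\in\Kmm$ and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. To save memory and work, $X(t)$ is approximated in the set $\M$ of matrices of rank at most $r$, with $1\le r<m$. The dynamical low-rank approximation (DLRA) of~\cite{KL} does this by projecting $F$ onto the tangent spaces of the manifold $\mathcal M_r$ of matrices of rank exactly $r$. Carrel, Gander and Vandereycken~\cite{CGV} combined DLRA at two different ranks with the Parareal algorithm~\cite{LMT} and obtained a low-rank integrator that is parallel in time.

The curvature of $\mathcal M_r$ grows like the inverse of the smallest nonzero singular value~\cite{KL,FL}. Robust integrators~\cite{LO,KLW,CL} have error bounds in which this curvature does not appear. Those bounds compare one numerical trajectory with the exact solution, up to the modeling error. They do not say that nearby data produce nearby numerical solutions. Such Lipschitz estimates are what the convergence theory of Parareal is built on~\cite{GH}, and this is why gaps between singular values enter the analysis in~\cite{CGV}. The curvature also reappears when DLRA is differentiated for optimal control~\cite{CV}. Soft thresholding with a prescribed threshold is nonexpansive~\cite{BS}, but it does not fix the rank. The rank bounds in~\cite{BDS,DSZ} for tolerance-based integrators grow like a negative power of the step size.

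One may hope that another metric behaves better. Several geometries for low-rank matrices have been proposed; see, e.g.,~\cite{BoS,VAV,MA} for positive semidefinite matrices and~\cite{RB} for a desingularization of $\M$. The most favorable outcome would be a Hadamard space. In such a space geodesics and means are unique, and averaging is nonexpansive, as it is in a Hilbert space~\cite{BH,Sturm}. The manifold $\mathcal M_r$ cannot be a Hadamard space because it is not contractible. We show that its closure $\M$ is one, for an explicit metric that is equivalent to the Frobenius distance with a constant depending only on $r$.

\section{Preliminaries and contributions}

We write $\scal{X,Y}=\operatorname{Re}\tr(X^*Y)$ and denote the Frobenius, spectral and nuclear norms by $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_*$. Throughout,
\[
\nu=r+1,\qquad \norm{X}_{(\nu)}=\sigma_1(X)+\dots+\sigma_\nu(X),\qquad \tau_q(X)=\sum_{i>q}\sigma_i(X).
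\]
Thus $\tau_q(X)$ is the distance from $X$ to $\mathcal M_{\le q}$ in the nuclear norm. A truncated SVD of rank $q$ is denoted by $\T_q(X)$. Mirsky's inequality $\sum_i(\sigma_i(X)-\sigma_i(X'))^2\le\norm{X-X'}^2$ implies
\begin{equation}\label{eq:mirsky}
\bigl|\norm{Y}_*-\norm{Y'}_*\bigr|\le\sqrt{\rho}\,\norm{Y-Y'}\qquad\text{for } Y,Y'\in\mathcal M_{\le\rho}.
\end{equation}
If $Y=U\Sigma V^*$ is a compact SVD, the subdifferential of the nuclear norm is
\begin{equation}\label{eq:subdiff}
\partial\norm{Y}_*=\{UV^*+W:\ U^*W=0,\ WV=0,\ \norm{W}_2\le1\}.
\end{equation}
Soft thresholding $\mathcal D_\mu$ replaces each singular value $\sigma$ by $\max(\sigma-\mu,0)$. It is well known that $Y=\mathcal D_\mu(X)$ if and only if $X-Y\in\mu\,\partial\norm{Y}_*$.

\subsection{Low-rank Parareal}\label{sec:lrp}

Let $\psi_r^h$ be the flow of the DLRA $\dot Y=\mathcal P_YF(Y)$, where $\mathcal P_Y$ is the orthogonal projection onto the tangent space of $\mathcal M_r$ at $Y$. Let $t_n=nh$ and $T=Nh$. For a coarse rank $q<r$, the iteration of~\cite{CGV} reads
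\begin{equation}\label{eq:lrp}
Y_{n+1}^{k+1}=\psi_r^h\circ\T_r(Y_n^k)+\psi_q^h\circ\T_q(Y_n^{k+1})-\psi_q^h\circ\T_q(Y_n^k).
\end{equation}
It is analyzed there for affine $F$ under the following conditions.

\begin{assumption}[DLRA assumptions]\label{ass:dlra}
The function $F$ is Lipschitz and satisfies $\scal{X-X',F(X)-F(X')}\le\ell\norm{X-X'}^2$ for all $X,X'$. For $\rho\in\{q,r\}$ and all $Y\in\mathcal M_\rho$, the modeling error satisfies $\norm{F(Y)-\mathcal P_YF(Y)}\le\varepsilon_\rho$.
\end{assumption}

The bounds in~\cite{CGV} require $\ell<0$ and a large step $h$, and they hold up to a term that contains the coarse modeling error $\varepsilon_q$. They also contain the Lipschitz constants of $\T_q$ and $\T_r-\T_q$. These are finite only locally, since $\T_q$ is discontinuous where $\sigma_q=\sigma_{q+1}>0$.

The DLRA flow has no uniform Lipschitz constant either. Take $r=1$ and $F(X)=-X+\diag(\sigma,\varepsilon)$ with $0<\sigma<\varepsilon$, so that $\ell=-1$ and $\varepsilon_1=\varepsilon$. For $Y=\lambda uu^T$ with $u=(\cos\theta,\sin\theta)^T$, DLRA gives $\lambda\dot\theta=(\varepsilon-\sigma)\sin\theta\cos\theta$. Perturbations of the equilibrium $\diag(\sigma,0)$ therefore grow at the rate $\varepsilon/\sigma-1$, which is unbounded as $\sigma\to0$.

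\subsection{Hadamard spaces}

\begin{definition}[Hadamard space]
A complete metric space is a Hadamard space, or a complete CAT(0) space, if for all points $Y_0,Y_1$ there is a point $M$ such that
\begin{equation}\label{eq:cn}
d(M,Z)^2\le\tfrac12d(Y_0,Z)^2+\tfrac12d(Y_1,Z)^2-\tfrac14d(Y_0,Y_1)^2\qquad\text{for all } Z.
\end{equation}
\end{definition}

We use three standard facts. The first two can be found in~\cite[Sections 2 and 3]{Sturm}, and the third is a special case of the extension theorem in~\cite{LS}.
\begin{itemize}
\item[(H1)] In a Hadamard space, any two points are joined by a unique geodesic, that is, a curve $\gamma$ on $[0,1]$ with $d(\gamma(t),\gamma(t'))=|t-t'|\,d(\gamma(0),\gamma(1))$. The point $M$ in~\eqref{eq:cn} is its midpoint $\gamma(1/2)$. For two geodesics, $t\mapsto d(\gamma(t),\tilde\gamma(t))$ is convex.
\item[(H2)] A complete, simply connected Riemannian manifold with nonpositive sectional curvature is a Hadamard space.
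\item[(H3)] A $1$-Lipschitz map from a subset of a Euclidean space into a Hadamard space has a $1$-Lipschitz extension to the whole Euclidean space.
\end{itemize}

\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}: the set $\M$ carries an explicit Hadamard metric with distortion $\sqrt{r+1}$, and this distortion is optimal. We are not aware of an earlier Hadamard metric on $\M$, for general $r$, that is equivalent to the Frobenius distance. In Theorem~\ref{thm:sum} we deduce that any number of matrices can be added pairwise at rank $r$, along any tree, with the same Lipschitz constant as a single optimal truncation.

Section~\ref{sec:parareal} contains two applications. Theorem~\ref{thm:parareal} concerns semilinear problems with a nonexpansive Sylvester part. It needs no gap, no strict dissipation, no lower bound on $h$ and no assumption on the modeling error. Corollary~\ref{cor:lrp} keeps the form of~\eqref{eq:lrp}, Assumption~\ref{ass:dlra} and large steps. It removes both gaps, the restriction to affine $F$, and the term with $\varepsilon_q$.

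Several ingredients come from elsewhere. Shrinking all singular values by the first discarded one is the step of the Frequent Directions sketch~\cite{Liberty}. For rank one, it was used as a Lipschitz retraction in phase retrieval~\cite{BZ}. The last step in the proof of Theorem~\ref{thm:sum}(c) is the error analysis of Frequent Directions from~\cite{GLPW}. For the diagonal analogue of that sketch, stability under sequential updates is studied in~\cite{LT}. Our curvature proof borrows an idea from Lorentzian geometry, where the initial singularity of a flat spacetime is approximated by the convex level sets of its cosmological time~\cite{Bonsante,Belraouti}. The observation behind this paper is that $\M$ is such an initial singularity, namely that of the future of the graph of $\norm{\cdot}_*/\sqrt{r+1}$. No result from that theory is needed.

\section{A Hadamard metric for low-rank matrices}

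\begin{definition}[The metric]
The speed of a Lipschitz curve $\gamma\colon[0,1]\to\M$ is defined almost everywhere by
\begin{equation}\label{eq:speed}
|\dot\gamma|_r^2=\norm{\dot\gamma}^2-\frac1{r+1}\Bigl(\frac{d}{dt}\norm{\gamma}_*\Bigr)^2 .
\end{equation}
The distance $d(Y,Y')$ is the infimum of the length $\int_0^1|\dot\gamma|_r\,dt$ over all such curves from $Y$ to $Y'$.
\end{definition}

By~\eqref{eq:mirsky}, the speed is well defined and
\begin{equation}\label{eq:speedbounds}
\nu^{-1/2}\norm{\dot\gamma}\le|\dot\gamma|_r\le\norm{\dot\gamma}.
\end{equation}
In particular, every curve can be reparametrized with constant speed. The distance is invariant under left and right multiplication by unitary matrices, and $d(cY,cY')=c\,d(Y,Y')$ for $c>0$.

\begin{theorem}[Low-rank matrices form a Hadamard space]\label{thm:main}
Let $1\le r<m$.
\begin{itemize}
\item[(a)] The space $(\M,d)$ is a Hadamard space, and
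\begin{equation}\label{eq:bilip}
\frac{\norm{Y-Y'}}{\sqrt{r+1}}\le d(Y,Y')\le\norm{Y-Y'}\qquad\text{for all }Y,Y'\in\M.
\end{equation}
\item[(b)] The nuclear norm is convex along geodesics. For every $H\in\Kmm$, so is
\[
f_H(Y)=\frac{\norm{H}_{(r+1)}}{r+1}\norm{Y}_*-\scal{H,Y}.
\]
\item[(c)] No Hadamard metric on $\M$ satisfies~\eqref{eq:bilip} with a constant smaller than $\sqrt{r+1}$.
\end{itemize}
\end{theorem}

Part (b) controls how far geodesics deviate from straight lines, and it will provide our error bounds for sums. We prove the three parts in order, after one preparatory inequality.

\begin{remark}
For real $2\times2$ matrices and $r=1$, write $Y=\sigma uv^T$ with unit vectors of angles $\theta$ and $\varphi$. The line element is $\frac12d\sigma^2+\sigma^2(d\theta^2+d\varphi^2)$. This is the cone over a flat torus whose shortest closed geodesics have length exactly $2\pi$, the smallest value for which such a cone is a Hadamard space. In the Frobenius metric their length is $\sqrt2\,\pi$.
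\end{remark}

\subsection{Soft thresholding with a variable threshold}

Soft thresholding with a fixed threshold is nonexpansive. The next lemma says that, for an indefinite quadratic form, the threshold may be allowed to depend on the matrix.

\begin{lemma}[Variable thresholds]\label{lem:soft}
Let $\mu,\mu'\ge0$, $Y=\mathcal D_\mu(X)$ and $Y'=\mathcal D_{\mu'}(X')$. Set $R=X-Y$ and $s=\norm{Y}_*+\nu\mu$, and define $R'$ and $s'$ likewise. If $\norm{R-R'}^2\ge\nu(\mu-\mu')^2$, then
\begin{equation}\label{eq:soft}
\norm{Y-Y'}^2-\tfrac1\nu\bigl(\norm{Y}_*-\norm{Y'}_*\bigr)^2\le\norm{X-X'}^2-\tfrac1\nu(s-s')^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\norm{Y}_*-\norm{Y'}_*$. Since $\norm{R}_2\le\mu$ and $\scal{R,Y}=\mu\norm{Y}_*$, we have $\scal{R,Y-Y'}\ge\mu\delta$. In the same way, $\scal{R',Y-Y'}\le\mu'\delta$. The right-hand side of~\eqref{eq:soft} minus its left-hand side equals
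\[
2\bigl[\scal{R-R',Y-Y'}-(\mu-\mu')\delta\bigr]+\bigl[\norm{R-R'}^2-\nu(\mu-\mu')^2\bigr],
\]
and both brackets are nonnegative.
\end{proof}

If $Y,Y'\in\M$, the left-hand side of~\eqref{eq:soft} is at least $\norm{Y-Y'}^2/\nu$. A thresholding rule that satisfies the hypothesis and maps into $\M$ is therefore Lipschitz. Our first such rule is
\[
\Sr(X)=\mathcal D_{\sigma_{r+1}(X)}(X).
\]
It maps $\Kmm$ onto $\M$ and is the identity on $\M$.

\begin{lemma}[Stable truncation]\label{lem:Sr}
If $X(t)$ is a Lipschitz curve in $\Kmm$, then $\gamma=\Sr(X)$ is Lipschitz and
\begin{equation}\label{eq:Srspeed}
|\dot\gamma|_r^2\le\norm{\dot X}^2-\frac1\nu\Bigl(\frac d{dt}\norm{X}_{(\nu)}\Bigr)^2\qquad\text{almost everywhere.}
\end{equation}
Moreover, $d(\Sr(X),\Sr(X'))\le\norm{X-X'}$ for all $X,X'$, and~\eqref{eq:bilip} holds.
\end{lemma}

\begin{proof}
For $\mu=\sigma_\nu(X)$ we have $s=\norm{X}_{(\nu)}$, and the $\nu$ largest singular values of $R$ are equal to $\mu$. Mirsky's inequality gives the hypothesis of Lemma~\ref{lem:soft}. Taking difference quotients in~\eqref{eq:soft} yields~\eqref{eq:Srspeed}. Applied to a straight segment, this gives the bound on $d$, and hence the upper bound in~\eqref{eq:bilip}. The lower bound follows from~\eqref{eq:speedbounds}.
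\end{proof}

\subsection{Nonpositive curvature}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of the convexity of the nuclear norm]
Since $\M$ is closed, completeness follows from~\eqref{eq:bilip}. We obtain~\eqref{eq:cn} by approximating $d$ with smooth metrics on the whole space $\Kmm$.

\emph{Step 1: a convex function whose minimizers have low rank.} For $\eta>0$, let
\[
u_\eta(X)=\min_{Z\in\Kmm}\ \norm{Z}_*+\sqrt{\nu}\,\sqrt{\eta^2+\norm{X-Z}^2}.
\]
This is the infimal convolution of the nuclear norm with a convex, $\sqrt\nu$-Lipschitz function that has a Lipschitz gradient. Hence $u_\eta$ has these three properties too. By strict convexity there is a unique minimizer $Y=p_\eta(X)$. With $R=X-Y$, define $\mu>0$ by
\begin{equation}\label{eq:mu}
\nu\mu^2=\eta^2+\norm{R}^2 .
\end{equation}
The optimality condition is $R\in\mu\,\partial\norm{Y}_*$, so that $Y=\mathcal D_\mu(X)$. It follows that $\mu^2\rank(Y)\le\norm{R}^2<\nu\mu^2$, and therefore $Y\in\M$.

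We have $u_\eta(X)=\norm{Y}_*+\nu\mu$. By~\eqref{eq:mu}, $\sqrt\nu\mu$ is a $1$-Lipschitz function of $R$, so Lemma~\ref{lem:soft} applies. For every smooth curve $X(t)$, the curve $\gamma=p_\eta(X)$ is thus Lipschitz and
\begin{equation}\label{eq:pspeed}
|\dot\gamma|_r^2\le\norm{\dot X}^2-\tfrac1\nu\scal{\nabla u_\eta(X),\dot X}^2 .
\end{equation}
If $X\in\M$, then $\norm{R}^2\le r\mu^2$, and~\eqref{eq:mu} gives $\mu\le\eta$. Consequently,
\begin{equation}\label{eq:close}
\norm{p_\eta(X)-X}\le\sqrt r\,\eta,\qquad\bigl|u_\eta(X)-\norm{X}_*\bigr|\le\nu\eta\qquad\text{for }X\in\M.
\end{equation}

\emph{Step 2: a smooth Hadamard metric.} Mollifying $u_\eta$ gives a smooth convex function $w_\eta$ such that, on all of $\Kmm$,
\[
\norm{\nabla w_\eta}\le\sqrt\nu,\qquad|w_\eta-u_\eta|\le\eta,\qquad\norm{\nabla w_\eta-\nabla u_\eta}\le\eta\sqrt\nu/2 .
\]
Define the Riemannian metric
\[
g_X(H,H)=(1+\eta)\norm{H}^2-\tfrac1\nu\scal{\nabla w_\eta(X),H}^2
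\]
and let $d_\eta$ be its distance. It is complete because $g_X(H,H)\ge\eta\norm{H}^2$. Up to the factor $1+\eta$, it is the metric induced by the Minkowski form $\norm{dX}^2-dz^2$ on the graph $z=v(X)$ of the convex function $v=w_\eta/\sqrt{\nu(1+\eta)}$. This graph has the timelike normal $(\nabla v,1)$. By the Gauss equation, the sectional curvature of the plane spanned by $H$ and $K$ has the sign of
\[
-\frac{v''(H,H)\,v''(K,K)-v''(H,K)^2}{1-\norm{\nabla v}^2}\le0 .
\]
By (H2), $(\Kmm,d_\eta)$ is a Hadamard space.

The function $w_\eta$ is convex along its geodesics $X(t)$. Indeed, the acceleration of $(X,v(X))$ is normal to the graph, so $\ddot X=c\nabla v$ with $c=\frac{d^2}{dt^2}v(X)$. The chain rule gives $c=v''(\dot X,\dot X)+c\norm{\nabla v}^2$, and hence $c\ge0$.

\emph{Step 3: convergence of the distances.} The bounds on $\nabla w_\eta$ imply that $g_X(H,H)\ge\norm{H}^2-\frac1\nu\scal{\nabla u_\eta(X),H}^2$. With~\eqref{eq:pspeed}, we obtain
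\begin{equation}\label{eq:pshort}
d(p_\eta(X),p_\eta(X'))\le d_\eta(X,X')\qquad\text{for all }X,X'\in\Kmm.
\end{equation}
For $Y,Y'\in\M$, this and~\eqref{eq:close} show that $\liminf_{\eta\to0}d_\eta(Y,Y')\ge d(Y,Y')$.

Conversely, let $\gamma$ be a curve in $\M$ from $Y$ to $Y'$ with constant speed. Then
\[
d_\eta(Y,Y')^2\le(1+\eta)\int_0^1\norm{\dot\gamma}^2dt-\frac1\nu\int_0^1\Bigl(\frac d{dt}w_\eta(\gamma)\Bigr)^2dt .
\]
The functions $w_\eta(\gamma)$ are uniformly Lipschitz, and they converge uniformly to $\norm{\gamma}_*$ by~\eqref{eq:close}. Their derivatives thus converge weakly in $L^2$. Since the $L^2$ norm is weakly lower semicontinuous, the limit superior of the right-hand side is at most $\int_0^1|\dot\gamma|_r^2dt$, which is the squared length of $\gamma$. Hence $d_\eta(Y,Y')\to d(Y,Y')$.

\emph{Step 4: passing to the limit.} Let $Y_0,Y_1\in\M$, and let $X_\eta$ be their midpoint for $d_\eta$. By~\eqref{eq:pshort}, \eqref{eq:close} and~\eqref{eq:bilip}, the matrices $M_\eta=p_\eta(X_\eta)$ stay bounded as $\eta\to0$. Along a sequence $\eta\to0$, they converge to some $M\in\M$. For every $Z\in\M$,
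\[
d(M_\eta,p_\eta(Z))^2\le d_\eta(X_\eta,Z)^2\le\tfrac12d_\eta(Y_0,Z)^2+\tfrac12d_\eta(Y_1,Z)^2-\tfrac14d_\eta(Y_0,Y_1)^2 .
\]
The limit of this inequality is~\eqref{eq:cn}. Finally,
\[
\norm{M_\eta}_*\le u_\eta(X_\eta)\le\tfrac12w_\eta(Y_0)+\tfrac12w_\eta(Y_1)+\eta,
\]
so $\norm{M}_*\le\frac12\norm{Y_0}_*+\frac12\norm{Y_1}_*$. The nuclear norm is thus continuous and midpoint convex along geodesics, and hence convex.
\end{proof}

\subsection{Geodesics}

Because of the negative term in~\eqref{eq:speed}, it is not immediate that a geodesic of $d$ minimizes the length integral. We check this first.

\begin{lemma}[Geodesics are shortest curves]\label{lem:speed}
A geodesic $\gamma$ satisfies $|\dot\gamma|_r=d(\gamma(0),\gamma(1))$ almost everywhere.
\end{lemma}

\begin{proof}
Fix $Y=U\Sigma V^*$ of rank $\rho\le r$. Let $G=UV^*$, and let $\mathcal P$ be the orthogonal projection onto the tangent space of $\mathcal M_\rho$ at $Y$. For $\rho=0$, both are zero. The maps $\T_\rho$ and $\norm{\T_\rho(\cdot)}_*$ are smooth near $Y$, with derivative $\mathcal P$ and gradient $G=\mathcal PG$ at $Y$. The quadratic form
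\[
Q(K,z)=\norm{K}^2+\frac{z^2}{\nu-\rho}-\frac1\nu\bigl(\scal{G,K}+z\bigr)^2
\]
is nonnegative by Cauchy--Schwarz, since $\norm{G}^2=\rho$. Thus $Q^{1/2}$ is a seminorm.

Let $c$ be a Lipschitz curve in $\M$ that stays in a small ball around $Y$. Below, $o(1)$ tends to zero with the radius of this ball, uniformly in $c$. Write $\norm{c}_*=\norm{\T_\rho(c)}_*+b$ with $b=\norm{c-\T_\rho(c)}_*$. As $c-\T_\rho(c)$ has rank at most $r-\rho$, inequality~\eqref{eq:mirsky} gives
\[
\frac{\dot b^2}{\nu-\rho}\le\norm{\dot c-\mathcal P\dot c}^2+o(1)\norm{\dot c}^2,
\qquad\text{while}\qquad
\frac d{dt}\norm{c}_*=\scal{G,\mathcal P\dot c}+\dot b+o(1)\norm{\dot c}.
\]
With~\eqref{eq:speedbounds}, we get $Q(\mathcal P\dot c,\dot b)^{1/2}\le(1+o(1))|\dot c|_r$. Now let $Z\ne Y$ have rank $\rho$. Curves from $Y$ to $Z$ of length at most $2d(Y,Z)$ stay within $2\sqrt\nu\norm{Z-Y}$ of $Y$, and $b$ vanishes at both ends. Integrating, we find
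\begin{equation}\label{eq:local}
Q(\mathcal P(Z-Y),0)^{1/2}\le(1+o(1))\,d(Y,Z)\qquad\text{as }Z\to Y\text{ in }\mathcal M_\rho.
\end{equation}

The geodesic $\gamma$ is Lipschitz by~\eqref{eq:bilip}. A subset of $\mathbb R$ has only countably many isolated points. Hence, for almost every $t$, both $\gamma$ and $\norm{\gamma}_*$ are differentiable at $t$, and $t$ is a limit of times $t_i\ne t$ with $\rank\gamma(t_i)=\rank\gamma(t)$. Take $Y=\gamma(t)$. Difference quotients along $t_i$ show that $\mathcal P\dot\gamma=\dot\gamma$ and $\frac d{dt}\norm{\gamma}_*=\scal{G,\dot\gamma}$, so that $|\dot\gamma|_r^2=Q(\dot\gamma,0)$. Then~\eqref{eq:local} with $Z=\gamma(t_i)$ gives $|\dot\gamma|_r\le d(\gamma(0),\gamma(1))$. Equality holds almost everywhere by the definition of $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\gamma$ be a geodesic. We already know that $s=\norm{\gamma}_*$ is convex. Let $\chi\in C_c^\infty(0,1)$ be nonnegative, let $\delta>0$, and set $X=\gamma+\delta\chi H$. Write $\norm{X}_{(\nu)}=s+\delta z$. Then $z$ is Lipschitz and compactly supported, and $z\le\chi\norm{H}_{(\nu)}$ by the triangle inequality. The convexity of $s$ means that $\int\dot s\dot\zeta\le0$ for all nonnegative, compactly supported Lipschitz functions $\zeta$. Therefore
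\[
\int\dot s\dot z\ge\norm{H}_{(\nu)}\int\dot s\dot\chi .
\]
The curve $\Sr(X)$ has the same endpoints as $\gamma$. By Lemma~\ref{lem:speed}, Cauchy--Schwarz and~\eqref{eq:Srspeed},
\[
\int\norm{\dot\gamma}^2-\frac{\dot s^2}{\nu}=d(\gamma(0),\gamma(1))^2\le\int\norm{\dot\gamma+\delta\dot\chi H}^2-\frac{(\dot s+\delta\dot z)^2}{\nu}.
\]
We expand the squares and drop the nonpositive term with $\dot z^2$. This gives
\[
0\le-2\delta\int\dot\chi\,\frac d{dt}f_H(\gamma)+\delta^2\norm{H}^2\int\dot\chi^2 .
\]
Dividing by $\delta$ and letting $\delta\to0$, we get $\int\dot\chi\,\frac d{dt}f_H(\gamma)\le0$ for all such $\chi$. Hence $f_H(\gamma)$ is convex.
\end{proof}

\begin{remark}[Reduction to small matrices]\label{rem:small}
Let $\Pi$ be the orthogonal projection onto the sum of the column spaces of $Y_0$ and $Y_1$. The isometry $Y\mapsto(2\Pi-I)Y$ fixes both points, and so it fixes their geodesic. The same holds for the row spaces. After two QR factorizations, finding the geodesic is therefore a problem on matrices of size at most $2r\times2r$, whatever $m$ is. The same argument shows that matrices with prescribed zero rows or columns form a convex subset, so (a) and (b) also hold for rectangular matrices.
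\end{remark}

\subsection{Optimality of the distortion}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose that a Hadamard metric satisfies~\eqref{eq:bilip} with a constant $C$ in place of $\sqrt{r+1}$. By (H3), the identity of $\M$ extends to a map $\mathcal R\colon\Kmm\to\M$ that is $C$-Lipschitz in the Frobenius norm. Restricting both its argument and its value to the leading $\nu\times\nu$ block, we may assume that $m=\nu$.

We claim that $\mathcal R(X)=0$ for some $X\ne0$. Remove from the unit sphere a small open cap around $I/\sqrt\nu$ that does not meet $\M$. The remainder is homeomorphic to a closed ball. If the claim were false, $X\mapsto-\mathcal R(X)/\norm{\mathcal R(X)}$ would map this set continuously into itself. By Brouwer's theorem it would have a fixed point $X$. This point lies in $\M$, so $X=-X$, which is impossible.

The angle $\theta$ between such a zero $X$ and $\T_r(X)$ satisfies $\sin^2\theta=\sigma_\nu(X)^2/\norm{X}^2\le1/\nu$. Let $Z$ be the positive multiple of $\T_r(X)$ with $\scal{Z-X,X}=0$. Then
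\[
\norm{Z}=\norm{\mathcal R(Z)-\mathcal R(X)}\le C\norm{Z-X}=C\norm{Z}\sin\theta\le C\norm{Z}/\sqrt\nu .\qedhere
\]
\end{proof}

\subsection{Stable low-rank sums}

A low-rank method usually adds two matrices and then truncates. By the last proof, every map onto $\M$ that fixes $\M$ has Lipschitz constant at least $\sqrt{r+1}$. Estimates that treat the truncations one at a time therefore grow exponentially with the number of nested additions. The Hadamard metric avoids this.

\begin{definition}[Geodesic sum]
For $Y,W\in\M$, let $Y\oplus W$ be twice the midpoint of the geodesic from $Y$ to $W$. For $W_1,\dots,W_n\in\Kmm$ and a fixed bracketing, let
\[
\Sum_r(W_1,\dots,W_n)=\Sr(W_1)\oplus\dots\oplus\Sr(W_n)\in\M .
\]
\end{definition}

\begin{theorem}[Stability and accuracy of geodesic sums]\label{thm:sum}
For every $n$ and every bracketing, $Y=\Sum_r(W_1,\dots,W_n)$ and $Z=W_1+\dots+W_n$ satisfy the following.
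\begin{itemize}
\item[(a)] If $Y'=\Sum_r(W_1',\dots,W_n')$, then $\norm{Y-Y'}\le\sqrt{r+1}\,\sum_j\norm{W_j-W_j'}$.
\item[(b)] With $\lambda=\sum_j\norm{W_j}_*-\norm{Y}_*$,
\[
\norm{Z-Y}_2\le\frac{\lambda}{r+1},\qquad\norm{Z-Y}\le\frac{\lambda}{\sqrt{r+1}},\qquad\norm{Z-Y}_*\le\lambda .
\]
\item[(c)] If all $W_j$ are positive semidefinite, then $0\preceq Y\preceq Z$ and
\[
\norm{Z-Y}_*\le\frac{r+1}{r+1-q}\,\tau_q(Z)\qquad\text{for }0\le q\le r.
\]
In this case $Y=Z$ whenever $\rank(Z)\le r$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By (H1) and homogeneity, $d(V\oplus W,V'\oplus W')\le d(V,V')+d(W,W')$. Induction and Lemma~\ref{lem:Sr} give $d(Y,Y')\le\sum_j\norm{W_j-W_j'}$. We then apply~\eqref{eq:bilip} once.

(b) Each operation has a defect $E$ and loses an amount $\lambda_E$ of nuclear norm. The defects add up to $Z-Y$, and the losses add up to $\lambda$. It suffices to show that $\norm{E}_*\le\lambda_E$ and $\norm{E}_2\le\lambda_E/\nu$, since the Frobenius bound then follows from $\norm{\cdot}^2\le\norm{\cdot}_2\norm{\cdot}_*$.

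For a truncation, $E=W-\Sr(W)$ and $\lambda_E=\norm{W}_*-\norm{\Sr(W)}_*=\norm{E}_*$. The $\nu$ largest singular values of $E$ coincide, so both bounds hold. For an addition, $E=V+W-V\oplus W$ and $\lambda_E=\norm{V}_*+\norm{W}_*-\norm{V\oplus W}_*$. Theorem~\ref{thm:main}(b) and homogeneity give $\lambda_E\ge0$ and $f_H(V\oplus W)\le f_H(V)+f_H(W)$, that is,
\[
\scal{H,E}\le\lambda_E\norm{H}_{(\nu)}/\nu\qquad\text{for all }H.
\]
Both bounds follow by duality, because $\norm{H}_{(\nu)}\le\min(\nu\norm{H}_2,\norm{H}_*)$.

(c) A matrix $X$ is positive semidefinite if and only if $f_I(X)=\norm{X}_*-\operatorname{Re}\tr X\le0$. Since $f_I(Y)\le\sum_jf_I(\Sr(W_j))=0$, we have $Y\succeq0$. Then $R=Z-Y$ has trace $\lambda$, and $\norm{R}_*\le\lambda$ shows that $R\succeq0$. From $0\preceq R\preceq Z$ we get $\tau_q(R)\le\tau_q(Z)$. Thus
\[
\lambda=\norm{R}_*\le q\norm{R}_2+\tau_q(R)\le q\lambda/\nu+\tau_q(Z).\qedhere
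\]
\end{proof}

The proof of (a) also covers inexact arithmetic. If each $\oplus$ returns a point of $\M$ within Frobenius distance $\delta$ of the exact result, then $Y$ changes by at most $\sqrt{r+1}\,(n-1)\delta$.

For general matrices, a geodesic sum need not be exact when the true sum has rank at most $r$. The next result shows that this cannot be repaired by a basis-independent update that is uniformly stable.

\begin{proposition}[Exact updates are unstable]\label{prop:unstable}
Let $r\ge2$ and $\Phi\colon\M\times\Kmm\to\M$. Assume that $\Phi(UYV^*,UWV^*)=U\Phi(Y,W)V^*$ for all unitary $U,V$, and that $\Phi(Y,W)=Y+W$ whenever $Y+W\in\M$. Then there are $W_1,W_2,\dots$ such that the Lipschitz constant of $Y_0\mapsto Y_n$, where $Y_j=\Phi(Y_{j-1},W_j)$, grows at least exponentially in $n$.
\end{proposition}

\begin{proof}
Let $W=a\diag(I_\nu,0)$. The matrix $\Phi(0,W)$ is invariant under all unitary pairs that fix $W$, so it is a multiple of $W$. Its rank is at most $r$, so it is zero. By equivariance, this remains true for any choice of signs on the diagonal of $W$. With such increments, the trajectory from $0$ stays at $0$.

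Start a second trajectory at $\diag(1,1,0,\dots,0)$. Let $a\ge b$ be the two largest moduli of its current entries. Choose the signs so that $W$ cancels one entry of modulus $a$ and increases the moduli of the other $r$ leading entries by $a$. The sum has rank $r$, so the update is exact. Its two largest moduli are at least $a+b$ and $a$. They therefore grow at least like the Fibonacci numbers.
\end{proof}

\section{Parareal without singular value gaps}\label{sec:parareal}

\subsection{Semilinear problems with arbitrary step sizes}

Let $F(X)=AX+XB^*+P(X)$. As coarse time stepper we take the linear flow $\G^t(X)=e^{tA}Xe^{tB^*}$, which does not increase the rank.

\begin{assumption}[Semilinear problem]\label{ass:semi}
The matrices $A+A^*$ and $B+B^*$ are negative semidefinite. The fine time stepper has the form $\mathcal F^h=\G^h+J$, where $J$ is Lipschitz with constant $Lh$ in both the Frobenius and the nuclear norm.
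\end{assumption}

Then $\G^t$ is nonexpansive in both norms. The matrices $A$ and $B$ may be arbitrarily large, and they may be skew-Hermitian. If $P$ has Lipschitz constant $L_P$ in both norms, the assumption holds with $L=L_P$ for the Lawson--Euler method $J=h\,\G^h\circ P$. By Duhamel's formula, it holds with $L=L_Pe^{L_Ph}$ for the exact flow.

We call the problem \emph{positive} if $B=A$, $X_0\succeq0$, and $J(X)\succeq0$ for all $X\succeq0$. With either time stepper, this covers $P(X)=CC^*+\sum_iL_iXL_i^*$, and hence Lyapunov and Lindblad equations.

Let $X_{n+1}=\mathcal F^h(X_n)$ be the sequential fine solution without truncation. Since $\G^t$ is linear, the standard Parareal iteration can be written as
\[
X_n^{k+1}=\G^{t_n}(X_0)+\sum_{j=1}^n\G^{t_n-t_j}\bigl(J(X_{j-1}^k)\bigr),
\]
as in the ParaExp algorithm~\cite{GG,GGP}. We evaluate these sums at rank $r$. A \emph{block} is a subset of $\{0,\dots,N\}$ of the form $\I=\{i2^p,\dots,(i+1)2^p-1\}$, and we write $t_\I=h\max\I$. The binary expansion of $n+1$ gives a partition $\mathcal B_n$ of $\{0,\dots,n\}$ into at most $\log_2(N+2)$ blocks.

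\begin{definition}[Geodesic Parareal]
Given any $Y_0^0,\dots,Y_N^0\in\M$, iterate
\begin{align*}
&\text{(Fine corrections)}&&W_0^k=X_0,\qquad W_j^k=J(Y_{j-1}^k)\quad(1\le j\le N),\\
&\text{(Block sums)}&&V_\I^k=\Sum_r\bigl(\G^{t_\I-t_j}(W_j^k):\ j\in\I\bigr),\\
&\text{(Update)}&&Y_n^{k+1}=\Sum_r\bigl(\G^{t_n-t_\I}(V_\I^k):\ \I\in\mathcal B_n\bigr),
\end{align*}
with balanced bracketings that do not depend on $k$.
\end{definition}

One iteration consists of $N$ independent evaluations of $J$ and of $O(N\log N)$ applications of $\G^t$, $\Sr$ and $\oplus$. Counting each application as one operation, its parallel depth is $O(\log N)$. All partial sums have rank at most $r$.

\begin{theorem}[Superlinear convergence without gaps]\label{thm:parareal}
Under Assumption~\ref{ass:semi}, geodesic Parareal has a unique fixed point $(Y_n^\star)$, and the following hold for all $n\le N$ and $k\ge0$.
\begin{itemize}
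\item[(a)] The iterates satisfy
\[
\norm{Y_n^k-Y_n^\star}\le\frac{((r+1)Lt_n)^k}{k!}\max_j\norm{Y_j^0-Y_j^\star},
\]
and the map $X_0\mapsto Y_n^\star$ is Lipschitz with constant $(r+1)e^{(r+1)Lt_n}$.
\item[(b)] The fixed point satisfies
\[
\norm{Y_n^\star-X_n}\le\frac{e^{2Lt_n}}{\sqrt{r+1}}\bigl(\norm{X_0}_*+n\norm{J(0)}_*\bigr).
\]
\item[(c)] If the problem is positive and all $Y_j^0\succeq0$, then all iterates are positive semidefinite and
\[
\norm{Y_n^k-X_n}_*\le\frac{(9Lt_n)^k}{k!}\max_j\norm{Y_j^0-X_j}_*+8\log_2(N+2)\,e^{9Lt_n}\max_j\tau_{\lceil r/2\rceil}(X_j).
\]
\end{itemize}
\end{theorem}

For both time steppers above, $J(0)=O(h)$, so the bound in (b) is uniform in $N$.

\begin{proof}
We use the following fact several times. If nonnegative numbers satisfy $e_n^{k+1}\le a\sum_{j<n}e_j^k+\kappa$, then induction on $k$ gives
\begin{equation}\label{eq:volterra}
e_n^k\le a^k\binom nk\max_je_j^0+\kappa(1+a)^n\le\frac{(an)^k}{k!}\max_je_j^0+\kappa e^{an}.
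\end{equation}

(a) The matrix $Y_n^{k+1}$ depends only on $X_0$ and on $Y_j^k$ for $j<n$. Hence there is a unique fixed point. Denote by $\Delta$ the difference between two runs. Applying Theorem~\ref{thm:sum}(a) to the update and to the block sums, we get
\[
\norm{\Delta Y_n^{k+1}}\le\nu\sum_{j\le n}\norm{\Delta W_j^k}\le\nu\norm{\Delta X_0}+\nu Lh\sum_{j<n}\norm{\Delta Y_j^k}.
\]
The first claim follows from~\eqref{eq:volterra} with $\kappa=0$. For the second, apply~\eqref{eq:volterra} to two fixed points and let $k\to\infty$.

(b) At the fixed point, set $Z_n=\sum_{j\le n}\G^{t_n-t_j}(W_j)$ and $a_n=\sum_{j\le n}\norm{W_j}_*$. Theorem~\ref{thm:sum}(b) gives
\[
\sqrt\nu\,\norm{Y_n^\star-Z_n}\le\sum_{\I\in\mathcal B_n}\Bigl(\sum_{j\in\I}\norm{W_j}_*-\norm{V_\I}_*\Bigr)+\sum_{\I\in\mathcal B_n}\norm{V_\I}_*-\norm{Y_n^\star}_*=a_n-\norm{Y_n^\star}_* .
\]
In particular $\norm{Y_n^\star}_*\le a_n$. Thus $a_{n+1}\le(1+Lh)a_n+\norm{J(0)}_*$, and $a_n\le e^{Lt_n}(\norm{X_0}_*+n\norm{J(0)}_*)$. Moreover,
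\[
\norm{Y_n^\star-X_n}\le\frac{a_n}{\sqrt\nu}+Lh\sum_{j<n}\norm{Y_j^\star-X_j}.
\]
Since $a_n$ is nondecreasing, the discrete Gr\"onwall lemma gives the claim.

(c) Positivity follows by induction from Theorem~\ref{thm:sum}(c). Let $q=\lceil r/2\rceil$, so that $\nu/(\nu-q)\le2$, and let $\tau=\max_j\tau_q(X_j)$. The function $\tau_q$ is $1$-Lipschitz in the nuclear norm. Hence, if $Y$ is a geodesic sum of positive semidefinite terms with exact sum $Z$, then for every $X$,
\begin{equation}\label{eq:cea}
\norm{Y-X}_*\le2\tau_q(Z)+\norm{Z-X}_*\le3\norm{Z-X}_*+2\tau_q(X).
\end{equation}
Let $\bar W_0=X_0$, $\bar W_j=J(X_{j-1})$ and $X_\I=\sum_{j\in\I}\G^{t_\I-t_j}(\bar W_j)$. Then $X_n=\sum_{\I\in\mathcal B_n}\G^{t_n-t_\I}(X_\I)$. Also $0\preceq X_\I\preceq X_{\max\I}$, so $\tau_q(X_\I)\le\tau$. For $e_n^k=\norm{Y_n^k-X_n}_*$, two applications of~\eqref{eq:cea} give
\[
e_n^{k+1}\le3\sum_{\I\in\mathcal B_n}\norm{V_\I^k-X_\I}_*+2\tau\le9Lh\sum_{j<n}e_j^k+\bigl(6\log_2(N+2)+2\bigr)\tau .
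\]
We conclude with~\eqref{eq:volterra}.
\end{proof}

In the positive case, the first term in (c) is reduced by a factor $\delta$ after $O(LT+\log(1/\delta))$ iterations. This count does not depend on $N$, $r$, the stiffness of $A$, or the singular values.

\subsection{Dissipative problems with rank coarsening}

We return to the iteration~\eqref{eq:lrp} with a general nonlinear $F$. By Lemma~\ref{lem:Sr}, the map $\Sr$ is a $\sqrt{r+1}$-Lipschitz replacement for $\T_r$. It remains to remove the instability of DLRA seen in Section~\ref{sec:lrp}. To do so, we shrink the singular values at the rate of the modeling error:
\begin{equation}\label{eq:damped}
\dot Y\in F(Y)-\varepsilon_r\,\partial\norm{Y}_* .
\end{equation}
This is a continuous-time form of iterative soft thresholding~\cite{BS}. As a Lipschitz perturbation of a subgradient flow, it has a unique global, locally Lipschitz solution, and $\dot Y$ is almost everywhere the element of least norm of the right-hand side~\cite[Ch.~III]{Brezis}. We denote the flow by $\tilde\psi_r^t$.

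\begin{theorem}[A stable DLRA]\label{thm:damped}
Under Assumption~\ref{ass:dlra}, the flow $\tilde\psi_r^t$ maps $\M$ into itself and has Lipschitz constant $e^{\ell t}$. For $Y_0\in\M$ and the solution $X(t)$ of~\eqref{eq:ode},
\[
\norm{\tilde\psi_r^t(Y_0)-X(t)}\le e^{\ell t}\norm{Y_0-X_0}+\sqrt{r+1}\,\varepsilon_r\int_0^te^{\ell s}ds .
\]
\end{theorem}

\begin{proof}
The Lipschitz bound follows from the monotonicity of the subdifferential and Gr\"onwall's lemma.

Write $\dot Y=F(Y)-\varepsilon_rG$ with $G\in\partial\norm{Y}_*$, and let $e(t)$ be the squared Frobenius distance from $Y(t)$ to $\M$. Consider a time at which the equation holds, $e$ is differentiable and $e>0$. Then $Z=\T_r(Y)$ has rank $r$, and $E=Y-Z$ is normal to $\mathcal M_r$ at $Z$. The function $\norm{Y(\cdot)-Z}^2$ touches $e$ from above, so the two have the same derivative. Since $\scal{G,E}\ge\norm{Y}_*-\norm{Z}_*=\norm{E}_*\ge\norm{E}$, we find
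\[
\tfrac12\dot e=\scal{E,F(Y)-F(Z)}+\scal{E,F(Z)-\mathcal P_ZF(Z)}-\varepsilon_r\scal{G,E}\le\ell e .
\]
Where $e=0$, its derivative vanishes almost everywhere. Hence $e(0)=0$ implies $e\equiv0$.

For the error bound, it suffices by Gr\"onwall's lemma to show that $\norm{\varepsilon_rG}\le\sqrt\nu\,\varepsilon_r$ almost everywhere. Let $Y=U\Sigma V^*$ have rank $\rho\le r$, and let $K=(I-UU^*)F(Y)(I-VV^*)$. By the least norm property and~\eqref{eq:subdiff}, $\varepsilon_rG$ is the sum of $\varepsilon_rUV^*$ and of $K$ with its singular values capped at $\varepsilon_r$. Therefore
\[
\norm{\varepsilon_rG}^2\le r\varepsilon_r^2+\sum_{i>r-\rho}\sigma_i(K)^2 .
\]
Choose $r-\rho$ leading pairs $u_i,v_i$ of singular vectors of $K$, orthogonal to $U$ and $V$ respectively. Applying Assumption~\ref{ass:dlra} to $Y+\delta\sum_iu_iv_i^*\in\mathcal M_r$ and letting $\delta\to0$ shows that the last sum is at most $\varepsilon_r^2$.
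\end{proof}

At points of rank $r$, the proof shows that~\eqref{eq:damped} reads $\dot Y=\mathcal P_YF(Y)-\varepsilon_rUV^*$. It thus differs from DLRA by a single tangential term, which requires a known bound $\varepsilon_r$.

\begin{corollary}[Linear convergence without gaps]\label{cor:lrp}
Under Assumption~\ref{ass:dlra}, let $Y_0^k=Y_0\in\M$ and
\[
Y_{n+1}^{k+1}=\tilde\psi_r^h\circ\Sr(Y_n^k)+\tilde\psi_q^h\circ\Sq(Y_n^{k+1})-\tilde\psi_q^h\circ\Sq(Y_n^k).
\]
Set $\alpha=(\sqrt{r+1}+\sqrt{q+1})e^{\ell h}$ and $\beta=\sqrt{q+1}\,e^{\ell h}$. If $\ell<0$ and $h\ge\log(3\sqrt{r+1})/|\ell|$, then $\alpha+\beta<1$. In this case, for every initial guess and all $k\ge1$, the iterates have rank at most $r+2q$ and
\[
\max_n\norm{Y_n^k-\tilde\psi_r^{t_n}(Y_0)}\le\Bigl(\frac{\alpha}{1-\beta}\Bigr)^k\max_n\norm{Y_n^0-\tilde\psi_r^{t_n}(Y_0)} .
\]
The limit differs from $X(t_n)$ by at most $e^{\ell t_n}\norm{Y_0-X_0}+\sqrt{r+1}\,\varepsilon_r/|\ell|$.
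\end{corollary}

\begin{proof}
We have $\alpha+\beta<3\sqrt{r+1}\,e^{\ell h}\le1$. By Theorem~\ref{thm:damped}, the sequence $\tilde\psi_r^{t_n}(Y_0)$ lies in $\M$, so it is a fixed point of the iteration. By the same theorem and Lemma~\ref{lem:Sr}, the distances $e_n^k$ to this fixed point satisfy $e_0^k=0$ and $e_{n+1}^{k+1}\le\alpha e_n^k+\beta e_n^{k+1}$. As in~\cite{CGV}, taking the maximum over $n$ gives the rate. The rank bound and the accuracy of the limit follow from Theorem~\ref{thm:damped}.
\end{proof}

\section{Conclusion and future work}

Subtracting a multiple of the squared differential of the nuclear norm from the Frobenius line element turns $\M$ into a Hadamard space, with the least possible distortion $\sqrt{r+1}$. In this metric, geodesics are unique and their midpoints depend Lipschitz continuously on the endpoints, even when singular values are small or repeated. We used this to add low-rank matrices with a stability constant that is independent of the number of terms, and to construct Parareal iterations that converge globally without singular value gaps under Assumption~\ref{ass:semi}, or under Assumption~\ref{ass:dlra} with dissipation and large steps.

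The results are theoretical, and we report no numerical experiments. Geodesic sums reduce to problems of size $2r\times2r$, but we have given neither a closed formula nor a complexity bound for them. An efficient solver for these problems is the most useful next step. Our quasi-optimal bounds need positive semidefinite terms. Proposition~\ref{prop:unstable} shows that exactness and uniform stability conflict for general matrices at a fixed rank, and it would be interesting to know whether a larger working rank resolves this conflict. Finally, we do not know whether tensors of bounded Tucker or tensor train rank admit a Hadamard metric with distortion polynomial in the order and the ranks.

\end{document}
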